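# Power Towers and the Double Robustness of Iterated Propensity Scores

Claude

*Autonomous unpublished manuscript*

Inverse probability weighting can supposedly be made doubly robust by adding the fitted outcome divided by the fitted propensity score to a logit model and refitting until convergence. We ask whether the limit exists. For polynomial working models and continuous covariates, every population limit is an infinite power tower. Its odds lie within a factor $e$ of those from an ordinary logit model. For linear models and covariates with full support, the iteration removes the bias of weighting only if that bias is already zero. Under local misspecification we find the sharp boundary between success and failure. The estimator exists in large samples when the propensity score model is correct, but it is not doubly robust, even with bounded covariates and arbitrarily small misspecification. We also prove that the population iteration fails in the simulation design of Tan (2006).

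KEY WORDS: Causal inference; Double robustness; Fixed-point iteration; Inverse probability weighting; Lambert function; Propensity score.

## 1. INTRODUCTION

Weighting by the inverse of a fitted propensity score is a standard way to adjust for confounding. The weighted estimator is generally inconsistent when the propensity score model is wrong, and an outcome regression is often brought in to protect it. Rotnitzky and Robins (1995) added one regressor to the propensity score model: the fitted outcome divided by the initial fitted score. Robins, Rotnitzky, and Bonetti (2001) and Robins (2002) proposed updating this regressor and refitting indefinitely. At a fixed point, the weighted estimator equals an augmented estimator, which suggests that it is consistent if either model is correct. In this article we ask whether the iteration reaches a fixed point.

The question arises from two tables of Tan (2006). His Table 1 lists the iterated estimator, $\hat\mu_{\mathrm{IPW,lim}}$, as doubly robust. His Table 2 has two settings with a correct outcome model and a wrong propensity score model. The other three doubly robust estimators have absolute biases below .001 in both. After 50 iterations, $\hat\mu_{\mathrm{IPW,lim}}$ has biases $-.15$ and $-.078$, against $-.23$ and $-.11$ for plain weighting. Tan noted its poor performance, but did not examine the conflict between the tables.

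Later work obtained the intended properties by other constructions (Robins, Sued, Lei-Gomez, and Rotnitzky 2007; Cao, Tsiatis, and Davidian 2009; Tan 2010; Rotnitzky, Lei, Sued, and Robins 2012). Related iterations remain in use in targeted estimation (van der Laan 2014). Their convergence is commonly assumed (e.g., Cho, Mukhin, Gan, and Malenica 2024), or studied for a continuous-time version (Liu, Lopatto, and Malenica 2026). We know of no earlier convergence or nonconvergence theorem for the iteration considered here.

First, we determine what the limit can be. In Section 2 we rewrite the iteration as a perturbed version of Euler's power tower. In Section 3 we show that the changing coefficients cannot hold the tower at a repelling root. This gives an explicit estimating equation for the limit and sharp conditions for its existence.

Second, we draw the consequences for double robustness. In Section 4 we give a counterexample with bounded covariates and propensity scores bounded away from 0 and 1. In Section 5 we treat the design behind Tan's Table 2.

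## 2. ITERATED PROPENSITY SCORES

*Data and Models.* Let $X\in\mathbb R^p$ be the covariates, $T$ the binary treatment, and $Y$ the observed outcome. Assume no confounding and $0<\pi(X)<1$, where $\pi(X)=P(T=1|X)$. The estimand is $\mu=E(Y_1)$. Model S is $\pi(X)=\Pi(\gamma^\top f(X))$, where $\Pi(u)=e^u/(1+e^u)$ and $f$ is a vector of integrable polynomials including the constant. The fitted outcome regression is a polynomial $m\not\equiv0$.

*Iteration.* Let $E$ denote expectation under either the population or the empirical distribution, and put
$$\ell(\eta)=E[T\eta-\log(1+e^\eta)]\in[-\infty,0].$$
Start from the maximizer $\eta_0=\gamma_0^\top f$ of $\ell$. Given $\pi_{k-1}=\Pi(\eta_{k-1})$, maximize $\ell$ over both coefficients in
$$\eta_k=\gamma_k^\top f+\theta_k\,m/\pi_{k-1}.\tag{1}$$
In a sample, the $k$th estimate is $\hat\mu_k=E(TY/\pi_k)$, and $\hat\mu_{\mathrm{IPW,lim}}$ is its limit. For bounded $X$, the population iteration describes any fixed number of steps as $n\to\infty$.

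*Success.* Define
$$B_k=E[(T/\pi_k-1)m],\qquad B=B_0.$$
If $m$ is the true regression, then the population value of $B_k$ is the bias at step $k$. Thus $B$ is the bias of plain weighting. We say that the iteration *succeeds* if all maximizers exist and are unique, $(\gamma_k,\theta_k)$ converges, and $\pi_k$ converges almost surely to some $\pi_\infty\in(0,1)$ with $E[(T/\pi_\infty-1)m]=0$. Otherwise it *fails*. The usual argument for double robustness presupposes success.

*Power Towers.* Put $a_k=\gamma_k^\top f+\theta_km$ and $W_k=\eta_k-a_k$, with $\theta_0=0$. Because $1/\pi_{k-1}=1+e^{-\eta_{k-1}}$, equation (1) becomes
$$W_k=t_ke^{-W_{k-1}},\qquad t_k=\theta_kme^{-a_{k-1}},\qquad W_0=0.\tag{2}$$
If all $t_k$ equaled $t$, then $e^{-W_k}$ would be the tower $b^{b^{\cdots}}$ of height $k$ with base $b=e^{-t}$. By Euler's theorem (see Knoebel 1981), that sequence converges if and only if
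$$-1/e\le t\le e.\tag{3}$$
In this case $W_k\to\mathcal W(t)$, the unique root in $[-1,1]$ of $We^W=t$. The function $\mathcal W$ is the principal branch of the Lambert function (Corless et al. 1996). The map $W\mapsto te^{-W}$ has derivative $-W$ at a root, so we call a root with $|W|>1$ *repelling*.

## 3. CONVERGENCE

### 3.1 Form of the Limit

Euler's theorem does not apply directly to (2). The coefficients change at every step, and they might steer the iteration toward a repelling root. Theorem 1 rules this out.

**Theorem 1.** Assume that $X$ has a density and that $\pi_0$ is not constant. Suppose that $(\gamma_k,\theta_k)\to(\gamma,\theta)$ and $\pi_k\to\pi_\infty\in(0,1)$ almost surely. Put $a=\gamma^\top f+\theta m$. Then, almost surely,
$$-1/e\le\theta me^{-a}\le e,\qquad \operatorname{logit}\pi_\infty=a+\mathcal W(\theta me^{-a}).\tag{4}$$
In particular, the odds of $\pi_\infty$ are within a factor $e$ of the odds of $\Pi(a)$.

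If $m$ is in the span of $f$, then $\Pi(a)$ belongs to model S. The departure of the limit from model S then obeys an odds-ratio bound like that of Tan's (2006) sensitivity model, with $\Lambda=e$.

We call $(\gamma,\theta)$ an *Euler solution* if (4) holds on the support of $X$ and
$$E[(T-\pi_\infty)f]=0,\qquad E[(T/\pi_\infty-1)m]=0.\tag{5}$$
Equations (4) and (5) are finite-dimensional estimating equations for the limit. Under the assumptions of Theorem 1, success requires an Euler solution. In a sample with no Euler solution, every fixed point has a unit at a repelling root.

### 3.2 Fixed Misspecification

From here on, $f(x)=(1,x^\top)^\top$. Theorem 2 says that, with linear models and covariates of full support, the iteration succeeds only when it has nothing to correct.

**Theorem 2.** Assume that $X$ has a positive density on $\mathbb R^p$ with $Ee^{s|X|}<\infty$ for all $s$, that $m$ is affine, and that $\pi_0$ is not constant.

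(a) The population iteration succeeds if and only if $B=0$.

(b) If $B\ne0$, then it also fails when $X$ is truncated to any sufficiently large ball centered at 0. If the fitted outcome regression converges to $m$ almost surely, then almost surely the sample has no Euler solution for all large $n$.

(c) Suppose further that $B\ne0$, $X$ is normal, $\delta\le\pi\le1-\delta$ for some $\delta>0$, and the gradients of $m$ and $\eta_0$ are linearly independent. Then $\pi_k=\pi_0$ for every even $k$, and $E(T|m|/\pi_k)=\infty$ for every odd $k$.

In case (c), the 50th population iterate is exactly plain weighting. The proof also shows that a variant which keeps $\eta_{k-1}$ as an offset, as in targeted estimation, stalls after its first population step with nonintegrable weights.

### 3.3 Local Misspecification

For bounded covariates, a small enough bias can be removed. To find how small, we let the distribution approach one for which model S is correct.

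Write $(P_N,m_N)\to(P,m)$ if the following conditions hold:

- Each $P_N$ has compact support, and $P_N\to P$ weakly.
- $\limsup_NE_Ne^{s|X|}<\infty$ for every $s$.
- The $m_N$ have bounded degree, and their coefficients converge to those of $m\not\equiv0$.

The $P_N$ can be population or empirical distributions. Under $(P_N,m_N)$, let $B$ be as in Section 2 and define
$$V=\min_bE_N[\pi_0(1-\pi_0)(m_N/\pi_0-b^\top f)^2],\qquad \beta=B/V,\qquad t^*=\beta\,m_N\frac{1-\pi_0}{\pi_0}.$$
These quantities depend only on the initial fits.

**Theorem 3.** Let $(P_N,m_N)\to(P,m)$. Assume that under $P$, $X$ has a density and model S holds with a nonconstant propensity score. With extrema taken over the support of $P_N$, suppose that
$$\beta\max(|f|+|m_N|)\to0,\qquad \min t^*\to\tau^-,\qquad\max t^*\to\tau^+.$$
Then the following statements hold for all large $N$.

(a) If $\tau^->-1/e$ and $\tau^+<e$, then the iteration succeeds, and $\eta_k$ converges uniformly at a geometric rate.

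(b) If $\tau^->-1/e$ and $e<\tau<\tau^+<\infty$ for a fixed $\tau$, then all steps are well defined but the iteration oscillates forever. Specifically, for all $k$ and all points of the support,
$$|\eta_k-\eta_0|\le C,\qquad\text{and}\qquad|\log(\pi_{k+1}/\pi_k)|\ge c\quad\text{wherever }t^*\ge\tau,$$
where $c,C>0$ depend only on $\tau$ and $\tau^+$.

(c) If $\tau^-<-1/e$ or $\tau^+>e$, then there is no Euler solution. Hence the iteration fails if $X$ has a density under $P_N$.

For example, take $m=1$ and let the smallest fitted propensity score $\pi_{\min}$ be small. To first order, the removable biases are
$$-V\pi_{\min}/e<B<eV\pi_{\min}.$$
The range is determined by the most extreme covariate values, however little probability they carry.

Part (a) also covers samples from a correct model S when $X$ has a density and all exponential moments, $\pi$ is not constant, and $EY^2<\infty$. In that case $\beta=O_p(n^{-1/2})$ and $\max|t^*|=o_p(1)$, so $\hat\mu_{\mathrm{IPW,lim}}$ exists with probability tending to 1. By (A.1) and (A.3) in the Appendix, it differs from the one-step estimator $\hat\mu_1$ by $o_p(n^{-1/2})$. Its claimed efficiency under model S is therefore unaffected.

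## 4. INCONSISTENCY

Oscillating weights might still give converging estimates, or estimates whose average is correct. An identity shows otherwise. For bounded $X$, the score equation at step $k+1$ gives $B_k=E[(\pi_{k+1}/\pi_k-1)m]$. With $\psi(r)=r-1-\log r\ge0$, summation yields
$$\frac1K\sum_{k=0}^{K-1}B_k=\frac1K\sum_{k=0}^{K-1}E\Big[m\,\psi\Big(\frac{\pi_{k+1}}{\pi_k}\Big)\Big]+\frac1KE\Big[m\log\frac{\pi_K}{\pi_0}\Big].\tag{6}$$
If $m>0$ and the weights stay bounded, then persistent movement produces a positive average bias.

**Theorem 4.** Let $m\ge1$ be a polynomial on $\mathbb R$ and let $\epsilon>0$. There is a distribution with $X$ and $Y$ bounded, $\pi$ bounded away from 0 and 1, $|\pi(X)-\Pi(X)|\le\epsilon$, and $E(Y_1|X)=m(X)$ that has the following property. If the correct polynomial outcome model is fitted by least squares, then for some $c>0$, almost surely for all large $n$,
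$$\liminf_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\hat\mu_k\ge\mu+c.$$

Thus $\hat\mu_{\mathrm{IPW,lim}}$ either does not exist or exceeds $\mu$ by at least $c$. It is not doubly robust, and averaging the iterates does not make it so.

## 5. A SIMULATION DESIGN

In Table 2 of Tan (2006), the treatment groups have equal probability, with
$$X|T=0\sim \mathrm N(-1/2,\,4/3),\qquad X|T=1\sim \mathrm N(1/2,\,2/3),$$
both truncated to $(-5/2,5/2)$. In both settings quoted in Section 1, $E(Y_0|X)=1+X$. We consider the iteration for $E(Y_0)$, obtained by replacing $T$ with $1-T$ and taking $m=1+x$.

**Theorem 5.** For this design there is no Euler solution, and the population iteration fails. Almost surely, the sample has no Euler solution for all large $n$.

The premise of the double robustness argument is therefore false in the settings where the large biases appear. The theorem concerns the iteration applied to each arm separately, and it does not compute the size of those biases.

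## 6. SUMMARY

We have shown that an iterated logit extension can converge in the population only within Euler's interval (3). This suffices for absorbing sampling error under a correct propensity score model. It does not suffice for double robustness. The regression estimator of Tan (2006) and the other constructions cited in Section 1 do not rely on this iteration and are unaffected.

Two questions remain. Theorem 1 uses polynomial working models and does not cover a logit outcome regression. In addition, the sample statements of Theorems 2 and 5 show only that every fixed point has a unit at a repelling root. We have not excluded convergence to such a point in those settings. Theorems 3(b) and 4 establish failure in samples without this qualification.

## APPENDIX: PROOFS

Throughout, $G$ denotes a function $Ce^{C|x|}$, where $C$ does not depend on $N$ or $k$ and may change between occurrences.

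### Proof of Theorem 1

The following lemma adapts an idea from holomorphic dynamics: convergence to a repelling point persists under analytic continuation (see, e.g., Dujardin and Favre 2008).

**Lemma A.1.** Let $a_k\to a$ and $c_k\to c$ be polynomials of bounded degree on $\mathbb C$. Let $\eta_0$ be entire and $\eta_k=a_k+c_ke^{-\eta_{k-1}}$. Suppose that, for uncountably many $x$, $\eta_k(x)$ has a finite limit $y$ with $|y-a(x)|>1$. Then $\eta_k$ converges on $\mathbb C$ to a constant.

*Proof.* Write $W=y-a(x)$ and
$$\Sigma=\{(x,y)\in\mathbb C^2:\ y=a(x)+c(x)e^{-y},\ |W|>1\}.$$
Because $1+W\ne0$, $\Sigma$ is locally the graph of a holomorphic function of $x$, with
$$\frac{dy}{dx}=\frac{a'+Wc'/c}{1+W}.$$
Call a point of $\Sigma$ *good* if $\eta_k$ converges to this local branch uniformly near $x$.

*Step 1: The good points contain a component of $\Sigma$.* Fix a point of $\Sigma$, and let $F_k(x,y)=a_k(x)+c_k(x)e^{-y}$. Near this point and for large $k$, $\partial F_k/\partial y$ is close to $-W$, whose modulus exceeds 1. By Rouché's theorem, there is a bidisc $U\times D$ around the point such that, for $x\in U$ and large $k$, $F_k(x,\cdot)$ is injective on $D$ and has an inverse $\Phi_k(x,\cdot):D\to D$. These inverses are holomorphic in $(x,y)$, contract by a common factor less than 1, and converge uniformly.

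For any $y_0\in D$, the limits $\chi_k=\lim_{j\to\infty}\Phi_{k+1}\circ\cdots\circ\Phi_j(y_0)$ are therefore holomorphic on $U$. They satisfy $\chi_k=F_k(x,\chi_{k-1})$ and converge uniformly to the local branch of $\Sigma$. By contraction, any orbit that eventually stays in $D$ eventually equals $\chi_k(x)$.

Suppose that $\eta_k(x)$ converges inside $D$ for uncountably many $x\in U$. Then $\eta_K=\chi_K$ on an uncountable set for some $K$, and hence on all of $U$. It follows that the whole local branch is good. Countably many bidiscs cover $\Sigma$, so the set of good points is nonempty. The same argument shows that it is closed, and it is open by definition.

*Step 2: Good points extend to infinity.* On $\Sigma$ we have $We^W=t(x)$, where $t=ce^{-a}$. If $t$ is constant, then so are $a$ and $c$, and Step 1 gives the result. Otherwise $t$ has finitely many critical values. Start at a good point where $t$ is not one of them. Choose a smooth path $W(s)$, $s\ge0$, in $\{|W|>1\}$ from this point, such that $We^W$ avoids the critical values and $W(s)=s$ for large $s$. Lift it by solving
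$$(c'/c-a')\,\dot x=(1+1/W)\dot W.$$
Along the solution $t(x)=We^W$, so $x$ avoids the zeros of $c$ and $t'$. Because $|c'/c-a'|\ge\text{const}/|x|$ for large $x$, it cannot escape in finite time. We obtain a path of good points on which $t\to\infty$, and hence $R=|x(s)|\to\infty$. If $a$ is not constant, then $c'/c=o(a')$ gives $da/ds\to-1$, so $y=a+s=o(|a|)$.

*Step 3: Continuation around a circle.* For large $s$, continue the branch once around $|x|=R$. If $a$ is not constant, then $|dy/dx|\le C/R$ as long as $|y|\le|a|/2$. If $a$ is constant, the same bound holds as long as $|W|\ge2$. In either case $y$ changes by at most $2\pi C$, and $|a|$ is asymptotically constant on the circle, so the required inequality persists. All points visited are good.

Thus $\eta_k$ converges uniformly on the circle, and the oscillation of its limit is bounded independently of $R$. By the maximum principle, both statements hold on the disc. Letting $R\to\infty$ gives a bounded entire limit, which is constant. ∎

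To prove the theorem, let $A\subset\mathbb R^p$ be the set on which $\eta_k$ has a finite limit $\eta$ with $|\eta-a|>1$. Suppose that $A$ has positive Lebesgue measure, and fix any $x$. By polar coordinates, for almost every $x'\in A$ the line through $x$ and $x'$ meets $A$ in positive length. Lemma A.1, applied to that line with $c_k=\theta_km$, gives $\lim\eta_k(x)=\eta(x')$. Any two choices of $x$ share such an $x'$, so $\pi_\infty$ is constant.

Dominated convergence in $E[(T-\pi_k)f]=0$ gives the first equation of (5). A constant solution of that equation must equal $\pi_0$, contrary to assumption. Hence $|\eta-a|\le1$ almost surely. Taking limits in (2) gives (4).

### Proof of Theorem 2

**Lemma A.2.** Let $(P_N,m_N)\to(P,m)$, where under $P$, $X$ has a density and $0<\pi<1$. Then every sequence of Euler solutions for $(P_N,m_N)$ is bounded, and its logits $\eta$ satisfy $e^{-\eta}\le G$ on the supports. Its limit points are Euler solutions for $(P,m)$.

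*Proof.* The logit $\eta$ of an Euler solution lies in the span of $(f,m_N/\pi_\infty)$ and solves the score equations for that span. Hence $\ell(\eta)\ge\ell(0)$. Because $|\eta-a|\le1$,
$$E_N[(1-T)a_++Ta_-]\le-\ell(a)\le1+\log2.$$
The left side is positively homogeneous in $a$. On the unit sphere of polynomials of the given degree, it converges uniformly to a positive function. Thus the coefficients of $a$ are bounded. The inequality $|\theta m_N|\le e^{1+a}$, near a support point of $P$ where $m\ne0$, then bounds $\theta$, and hence $\gamma$.

Where $\theta m_N\ge-1$, we have $e^{-\eta}\le e^{2-\gamma^\top f}$. Elsewhere $|\theta m_N|e^{-\eta}\le1$ gives $e^{-\eta}\le1$. So $e^{-\eta}\le G$. Every support point of $P$ is a limit of support points of $P_N$, so (4) passes to the limit. Equations (5) do so by uniform integrability. ∎

(a) If $B=0$, then $\theta_1=0$ and the iteration is stationary. Conversely, success gives an Euler solution by Theorem 1. For an Euler solution, $\theta me^{-a}$ is bounded on $\mathbb R^p$. Because $a$ and $m$ are affine, either $\theta=0$ or both are constant. In each case $\pi_\infty$ belongs to model S. Equations (5) then give $\pi_\infty=\pi_0$ and $B=0$.

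(b) We have just shown that there is no Euler solution if $B\ne0$. Apply Lemma A.2 to the truncated distributions and to the empirical distributions, and apply Theorem 1 to the former.

(c) Because $B\ne0$, we have $\theta_1\ne0$. There is an open cone on which both $\theta_1m$ and $\eta_0$ are at most $-c|x|$ for large $x$. On this cone,
$$1/\pi_1\ge\exp(e^{c|x|}-C|x|).$$
Hence $E(|m|/\pi_1)=\infty$ and $E(T|m|/\pi_1)=\infty$. Since $-\ell(\eta)\ge\delta E|\eta|$, the second step has $\ell=-\infty$ whenever $\theta\ne0$. Thus $\theta_2=0$ and $\pi_2=\pi_0$.

### Proof of Theorem 3

We drop the subscript $N$ from $m$ and $E$. All $o(1)$ terms are uniform in $k$. If $\beta=0$, the iteration is stationary, so assume that $\beta\ne0$.

Put $z_k=m/\pi_k$, $h_k=(f^\top,z_k)^\top$, and $I=E[\pi_0(1-\pi_0)h_0h_0^\top]$. The initial fit converges to the true score under $P$. That score is not constant, so $m/\pi$ is not a polynomial, and $I$ has a positive definite limit. By uniform integrability,
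$$\beta\to0,\qquad E[(T-\pi_0)me^{-\eta_0}h_0]\to0.$$
Write $(\gamma_k,\theta_k)=(\gamma_0,0)+\beta\xi_k$, so that $\eta_k=\eta_0+\beta\xi_k^\top h_{k-1}$. Let $\xi^*=I^{-1}(0,V)^\top$, whose last coordinate is 1.

*Control of the coefficients in (a) and (b).* Suppose that $|\xi_j-\xi^*|\le\epsilon_0$ for $1\le j\le k$, where $\epsilon_0$ is a small constant. Then $\max|a_j-a_0|=o(1)$, and $-1/e\le t_j\le\tau^++1$. By (2), $-1\le W_j\le e(\tau^++1)$. Hence $\eta_j-\eta_0$ is bounded and $|h_j|\le G$. It follows that
$$|\eta_j-\eta_0|+|h_j-h_0|\le|\beta|G,\qquad z_j-z_0=-\beta me^{-\eta_0}\xi_j^\top h_0+O(\beta^2G).\tag{A.1}$$
The next coefficient $\xi_{k+1}$ is a zero of
$$S_k(\xi)=\beta^{-1}E[\{T-\Pi(\eta_0+\beta\xi^\top h_k)\}h_k].$$
By (A.1), uniformly for bounded $\xi$,
$$S_k(\xi)=I(\xi^*-\xi)+o(1),\qquad \partial S_k/\partial\xi=-I+o(1).\tag{A.2}$$
Since $S_k$ is the gradient of a strictly concave function, it has a unique zero, equal to $\xi^*+o(1)$. This closes the induction and gives
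$$\xi_k=\xi^*+o(1),\qquad t_k=t^*\{1+o(1)\}\tag{A.3}$$
for all $k\ge1$, uniformly on the support.

(a) The values of $t^*$ lie in a compact subset $J$ of $(-1/e,e)$. By Euler's theorem and compactness, the orbit of 0 under $W\mapsto te^{-W}$ enters a small contracting neighborhood of $\mathcal W(t)$ within a bounded number of steps, uniformly over $t\in J$. Sufficiently small perturbations preserve both the entry and the invariance of this neighborhood. By (A.3), $|W_k|$ is bounded by a constant less than 1 for all $k\ge k_0$.

Let $\Delta_k=\eta_{k+1}-\eta_k$ and $d_k=|\xi_{k+1}-\xi_k|$. Let $D_k=\max|\Delta_k|/(|\beta|G_0)$, where $G_0$ is a fixed bound of the form $G$ for all $|h_j|$. We have
$$\Delta_k=\beta(\xi_{k+1}-\xi_k)^\top h_k+\theta_km(e^{-\eta_k}-e^{-\eta_{k-1}}).\tag{A.4}$$
Here $\theta_kme^{-\eta_{k-1}}=W_k$ and $\theta_kme^{-\eta_k}=\{1+o(1)\}W_{k+1}$. The mean value theorem gives, for some $r<1$ and all $k\ge k_0$,
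$$D_k\le d_k+rD_{k-1}.\tag{A.5}$$
Next, (A.1) and (A.4) give $|h_k-h_{k-1}|\le|\beta|GD_{k-1}$ and
$$z_k-z_{k-1}=-\beta me^{-\eta_0}(\xi_k-\xi_{k-1})^\top h_0+O(\beta^2G)(d_{k-1}+D_{k-1}+D_{k-2}).$$
Moreover,
$$S_k(\xi_k)-S_{k-1}(\xi_k)=\beta^{-1}E[(T-\pi_0)(h_k-h_{k-1})]+O\big(E[G|h_k-h_{k-1}|]\big).$$
Because $S_{k-1}(\xi_k)=S_k(\xi_{k+1})=0$, (A.2) yields
$$d_k\le o(1)(d_{k-1}+D_{k-1}+D_{k-2}).\tag{A.6}$$
For large $N$, (A.5) and (A.6) imply geometric decay of $d_k$ and $D_k$. The score equations pass to the uniform limit, so the iteration succeeds.

(b) The bound on $|\eta_k-\eta_0|$ was proved above. For $t\in[\tau,\tau^++1]$, the decreasing map $F(W)=te^{-W}$ has a fixed point $W^*>1$. The map $F\circ F$ is increasing, with derivative $W^{*2}>1$ at $W^*$. Hence, for a small $\delta\in(0,1)$ and uniformly over these $t$,
$$F(F(W^*-\delta))<W^*-\delta,\qquad F(W^*-\delta)>W^*.$$
By (A.3) and $W_0=0$, we have $W_k\le W^*-\delta$ for even $k$ and $W_k\ge W^*$ for odd $k$. Thus $|\eta_{k+1}-\eta_k|\ge\delta/2$ wherever $t^*\ge\tau$. On this set $e^{-\eta_0}\ge\tau/\max|\beta m|\to\infty$, so $\pi_k\le1/2$. It follows that $|\log(\pi_{k+1}/\pi_k)|\ge\delta/4$.

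(c) Suppose that Euler solutions $(\gamma,\theta)$ exist along a subsequence. By Lemma A.2, each limit point is an Euler solution under $P$. For such a solution, $\operatorname{logit}\pi-\operatorname{logit}\pi_\infty$ is in the span of $(f,m/\pi_\infty)$. By (5),
$$E_P[(\pi-\pi_\infty)(\operatorname{logit}\pi-\operatorname{logit}\pi_\infty)]=0,$$
so $\pi_\infty=\pi$. Linear independence of $(f,m/\pi)$ now gives $s=(\gamma-\gamma_0,\theta)\to0$.

Because $e^{-\eta}\le G$, the expansions (A.1) hold with $s$ in place of $\beta\xi_j$ and $|s|$ in place of $|\beta|$. Equations (5) become $(0,B)^\top-Is+o(|s|)=0$. Therefore $s=\beta\{\xi^*+o(1)\}$, and $\theta me^{-a}=t^*\{1+o(1)\}$ uniformly. This contradicts (4). The last assertion follows from Theorem 1.

### Proof of Theorem 4

Let $P$ have $X\sim\mathrm N(0,1)$ and $\pi=\Pi$. The functions $1$, $x$, and $m/\Pi$ are linearly independent on $[-1,1]$. Hence there is a continuous $q$ supported there with $E(qf)=0$ and $E(qm/\Pi)>0$.

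For an integer $R$, let $P_R$ have $X$ truncated to $[-R,R]$ and propensity score $\Pi+\epsilon_Rq$. Then $\pi_0=\Pi$, and $\beta$ is proportional to $\epsilon_R$. Choose $\epsilon_R>0$ so that $\max t^*=3$. Then $\beta$ and $\epsilon_R$ are $O(e^{-R})$, and Theorem 3(b) applies with $\tau^-=0$, $\tau^+=3$, and $\tau=2.8$. Put $\alpha_R=P_R(t^*>2.9)>0$. Let $Y_0=0$ and $Y_1=m(X)+U$, where $U$ is independent and uniform on $[-\alpha_Re^{-2R},\alpha_Re^{-2R}]$.

For fixed $R$, almost surely, the empirical distribution, the fitted regression $\hat m$, and the sample versions of $\beta$ and $t^*$ converge to their counterparts under $P_R$. We claim that, for each large $R$, the conclusions of Theorem 3(b) hold in the sample almost surely for all large $n$. Otherwise we could choose, for infinitely many $R$, a violating sample that approximates $P_R$ as closely as desired. These samples would satisfy the assumptions of Theorem 3(b), a contradiction.

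Fix such an $R$ and work under the empirical distribution. For large $n$, we have $\hat m\ge1/2$ and $1/\pi_k\le C'e^R$ for all $k$. Identity (6) gives $\liminf_KK^{-1}\sum_{k<K}B_k\ge c'\alpha_R$. Here $c',C'>0$ do not depend on $R$. Finally,
$$\hat\mu_k=E(\hat m)+B_k+E[T(Y-\hat m)/\pi_k].$$
The first term tends to $\mu$. The last is at most $C'\alpha_Re^{-R}+o(1)$ in absolute value, uniformly in $k$. Taking $R$ large completes the proof.

### Proof of Theorem 5

By Theorem 1 and Lemma A.2, it suffices to exclude a population Euler solution. Suppose that one exists, with logit $\eta=a+W$ and fitted probability $p=\Pi(\eta)$. Use the variable $y=1+x\in[-3/2,7/2]$. The two group densities are
$$\varphi_0\propto e^{-3(y-1/2)^2/8},\qquad\varphi_1\propto e^{-3(y-3/2)^2/4}.$$

Let $-b$ be the slope of $a$, and put $\zeta=\eta(0)-\eta$ and $\rho=\theta e^{-\eta}$. Then $W=\rho y$ and $\zeta=by-W=(b-\rho)y$. Since $\rho$ is a function of $\zeta$, each nonzero value of $\zeta$ determines $y$. Thus the continuous function $\zeta$ is monotone. Equations (5) give $\operatorname{cov}(p,y)=\operatorname{cov}(1-T,y)<0$, so $\zeta$ is nondecreasing and not constant. From $|W(7/2)|\le1$,
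$$|\rho(y)|\le\tfrac27e^{\zeta(y)-\zeta(7/2)}\le\tfrac27.\tag{A.7}$$
Hence $|W|<1$ and $\zeta$ is analytic for $y<7/2$. If $b=\rho(0)$, then $W=by$ near 0, so $\zeta$ vanishes identically, which is excluded. Differentiation now gives
$$\zeta'=\frac{b-\rho}{1+W}>0,\qquad\zeta''=-\frac{\rho\zeta'(2+y\zeta')}{1+W}.\tag{A.8}$$

Define
$$g=\log(\varphi_0/\varphi_1)-\eta,\qquad r=\varphi_0(1-p)(1-e^{-g}),\qquad H=ye^\zeta.$$
Equations (5) say that $r$ is orthogonal to $1$, $y$, and $H$ under Lebesgue measure. With $u=5/2-y$, we have $g'=\zeta'-3u/4$ and $g''=\zeta''+3/4$.

*Step 1: $g''>0$ at every zero of $g'$.* At such a zero, $\zeta'=3u/4$ and $u>0$.

Suppose first that $y\ge0$. If $\rho\le0$, then $\zeta''\ge0$. If $\rho>0$, then $2+y\zeta'\le2+75/64<7/2$, so (A.7) and (A.8) give
$$-\zeta''<\tfrac34u\,e^{\zeta(y)-\zeta(7/2)}.$$
The right side is at most $3/4$ if $u\le1$. If $u>1$, then $b\ge\zeta'=3u/4$ gives $\zeta(7/2)-\zeta(y)\ge b(u+1)-1\ge u-1$. The same bound follows from $ue^{1-u}\le1$.

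Suppose next that $y<0$. Then $\zeta'>15/8$, $|W|\le3/7$, and $\rho W\le0$. The relation $b=\rho+(1+W)\zeta'$ gives $b\ge15/14$, whence $\zeta(7/2)\ge11/4$. By (A.7), $|\rho|<.02$ and $|W|<.03$ at this zero. The same relation now gives $b>1.8$.

Because $\zeta(7/2)-\zeta(3/2)\ge2b-1$, throughout $[-3/2,3/2]$ we have
$$|\rho|\le\tfrac27e^{1-2b}<.022,\qquad|W|<.032,\qquad\zeta'<1.05b.$$
Therefore
$$|\zeta''|\le\frac{(2/7)e^{1-2b}(1.05b)(2+1.6b)}{.968}<.21,$$
since the middle expression decreases for $b\ge1.8$. Thus, if $g'$ has a negative zero, then
$$.54<g''<.96\quad\text{on }[-3/2,3/2].\tag{A.9}$$

It follows that $g'$ has at most one zero. Orthogonality to $1$ and $y$ forces at least two sign changes of $r$. Hence there are $y_1<y_2$ such that $g$ and $r$ are negative between them and positive outside.

*Step 2: $y_2\ge0$.* Otherwise (A.9) holds and $d=y_2-y_1<3/2$. Put $\sigma=g'(y_2)>0$. From $0=g(y_1)\le-\sigma d+.48d^2$, we obtain $\sigma\le.72$. For $0<s<d$,
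$$e^{-g(y_2+s)}+e^{-g(y_2-s)}\le2\cosh(\sigma s)e^{-.27s^2}\le2e^{(\sigma^2/2-.27)s^2}<2.$$
Both $\varphi_0$ and $1-p$ are larger at $y_2+s$ than at $y_2-s$. Hence $r(y_2+s)+r(y_2-s)>0$. This gives $\int r>0$, a contradiction.

*Step 3: $r$ is not orthogonal to $H$.* By (A.8),
$$H'=e^\zeta(1+y\zeta'),\qquad H''=\frac{e^\zeta\zeta'(2+y\zeta')}{1+W},$$
so $H''>0$ wherever $H'\ge0$. Let $L$ be the affine function that agrees with $H$ at $y_1$ and $y_2$. Its slope is positive, because $y_2\ge0$ and $H$ is negative for $y<0$ and increases from 0 for $y\ge0$. Every critical point of $H-L$ is therefore a strict local minimum. Thus $H-L$ is negative between $y_1$ and $y_2$ and positive outside, as is $r$. We conclude that $\int r(H-L)>0$, which contradicts (5).
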